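# Prescribing the Reflectance of Index-Matched Two-Material Stacks in Frequency, Angle and Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite stacks of two fixed lossless dielectrics, embedded in the one of lower index, with no restriction on the number or thickness of the layers. We determine the uniform closure of their reflectances on a compact range of positive frequencies and non-grazing angles, for both polarizations at once. For nondispersive materials there are only two constraints: the polarizations agree at normal incidence, and p-polarized light is not reflected at Brewster's angle. Phases can also be prescribed, up to a large multiple of one fixed reference phase.

For one polarization and nondispersive materials, we then estimate the thickness needed to meet a pass/stop specification with mean square error $\epsilon$. Away from Brewster's angle, $\epsilon^{-C\log\log(1/\epsilon)}$ suffices. For an edge filter spanning less than an octave in normal wavenumber, the classical blue-shift formula is a sharp threshold: on one side $C\log^2(1/\epsilon)$ suffices, and on the other a power of $1/\epsilon$ is necessary.

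## 1 Introduction

Fix two lossless, isotropic, non-magnetic materials with refractive indices $n_1<n_2$. A *stack* is a finite sequence of layers of these materials, with material 1 on both sides. A plane wave with frequency $\omega>0$ and angle $\theta\in[0,\pi/2)$ in material 1 has normal wavenumbers
$$k_j=\omega\,(n_j^2-n_1^2\sin^2\theta)^{1/2}.$$
The admittances are $Y_j=k_j/\omega$ for s-polarization and $Y_j=n_j^2\omega/k_j$ for p-polarization. The Fresnel coefficient is $r=(Y_1-Y_2)/(Y_1+Y_2)$. It vanishes only for p-polarization at Brewster's angle.

The stack sees the wave only through the triple $(k_1,k_2,r)$. We call any point of $(0,\infty)^2\times(-1,1)$ a *channel*, so that dispersive materials are covered as well. In the plane wave basis of material 1, a layer of thickness $d$ has transfer matrix $e^{dA}$ or $e^{dB}$, where
$$A=ik_1\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\frac{ik_2}{1-r^2}\begin{pmatrix}1+r^2&-2r\\2r&-1-r^2\end{pmatrix}.$$
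The transfer matrix of the stack is the product of these, with the front layer on the right. It determines the reflection and transmission coefficients:
$$M=\begin{pmatrix}a&b\\\bar b&\bar a\end{pmatrix}\in SU(1,1),\qquad R=-\bar b/\bar a,\qquad T=1/\bar a .$$

The basic question of thin-film design is which functions $R$ can be approximated. Schneck [14, 15] bounds the design error from below by replacing the realizable functions with a subset of the unit ball of $H^\infty$, and he points out that no useful description of the realizable functions is known. Related work includes Tikhonravov's theory of optimal coatings [18], the nonreflective coatings of Hager, Rostamian and Wang [7], and the recent sum-rule bound on mirror thickness by Kats [8]. The last of these treats oblique incidence one angle at a time.

When a range of angles is prescribed, a single profile in one variable has to produce two functions of two variables, and one expects obstructions. Interference features shift to the blue with increasing angle, and the polarizations split [10]. The shift is commonly treated as an inherent limit of dielectric filters. It has been circumvented with resonant materials [11], and broadband angular selectivity has been obtained for p-polarization by means of the Brewster effect [16].

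We show that in the index-matched setting these effects do not restrict which reflectances can be approximated. They do affect the thickness required.

(i) For nondispersive materials and a compact range of frequencies and angles, a pair of continuous reflectances for s and p can be uniformly approximated if and only if the two agree at normal incidence and the second vanishes at Brewster's angle. Phases can be prescribed relative to a large multiple of a fixed dispersive phase (Theorem 1 and Corollary 6).

(ii) For one polarization and nondispersive materials, a convex pass region has an explicit hull. Blocking a part of positive area of this hull with mean square error $\epsilon$ requires thickness at least $c\epsilon^{-\gamma}$ (Theorem 8).

(iii) In the same setting, thickness $\epsilon^{-C\log\log(1/\epsilon)}$ suffices for every compact stop region that avoids the pass region and Brewster's angle. If it also avoids the hull, and the specification spans less than an octave, then $C\log^2(1/\epsilon)$ suffices (Theorem 10).

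The closest results that we know concern ensemble control of spins in $SU(2)$: see Li and Khaneja [9], Beauchard, Coron and Rouchon [1], and Robin, Augier, Boscain and Sigalotti [13]. We take from them the combination of Lie brackets with the Stone–Weierstrass Theorem. Their arguments rely on pulses that reverse the free evolution. No such pulse exists here, because thicknesses are positive and $A$ is not conjugate to $-A$ in $SU(1,1)$. We linearize instead around a suitable periodic medium, in the spirit of Coron's return method [4] and Sontag's universal nonsingular controls [17].

Section 2 proves (i) and derives a consequence for incidence from air. Sections 3 and 4 contain the lower and upper bounds on the thickness, and Section 5 lists what remains open.

## 2 Approximation of Reflection Coefficients

Throughout, $X$ is a compact set of channels and all estimates are uniform on $X$.

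**Theorem 1.** *Assume that $(k_1,k_2,r^2)$ separates the points of $X$. Then there is a continuous function $\Phi:X\to(0,\pi/4)$ with the following property. Let $\phi\in C(X)$ satisfy $|\phi|\le1$ and vanish where $r=0$. Let $\psi\in C(X)$ be real and let $\epsilon>0$. For every sufficiently large integer $N$ there is a stack with*
$$|R-e^{2iN\Phi}\phi|\le\epsilon\quad\text{on }X,$$
$$\big|T-e^{2iN\Phi+i\psi}\sqrt{1-|\phi|^2}\big|\le\epsilon\quad\text{on }X\cap\{|r|\ge\epsilon\}.$$

The stack will be a weakly modulated periodic medium, and $\Phi$ is its Bloch phase per period. The proof has three parts.

- Lemma 2 provides an almost reflectionless passage between material 1 and the periodic medium.
- Lemmas 3 and 4 produce a period cell whose first-order variations approximate every matrix function that vanishes at $r=0$.
- Lemma 5 accumulates such variations into a reflection of finite size.

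We write $D(\varphi)=\operatorname{diag}(e^{i\varphi},e^{-i\varphi})$. The group $SU(1,1)$ acts on the unit disk by the hyperbolic isometries $M\cdot z=(az+b)/(\bar bz+\bar a)$.

It is convenient to admit *graded media*. These are given by a measurable $u:[0,\ell]\to[0,1]$ and the equation $v'=A_{u(x)}v$, where $A_u=(1-u)A+uB$. Every such $u$ is a weak\* limit of step functions with values $0$ and $1$, and the transfer matrices then converge uniformly on $X$. Hence a graded medium can be replaced by a stack of the same thickness, with arbitrarily small error.

For constant $u$ put
$$\kappa_u^2=\det A_u=(1-u)^2k_1^2+u^2k_2^2+2u(1-u)k_1k_2\frac{1+r^2}{1-r^2}\ \ge\ \min(k_1,k_2)^2. \tag{1}$$
A graded medium of thickness $\ell$ and mean value $\bar u$ has $M=\exp(\ell A_{\bar u}+O(\ell^2))$ as $\ell\to0$. So there is $\ell_0=\ell_0(X)$ such that for $0<\ell\le\ell_0$
$$M=GD(\Phi)G^{-1},\qquad \Phi=\ell\kappa_{\bar u}+O(\ell^2)\in(0,\pi/4),\qquad G=\frac1{\sqrt{1-|\zeta|^2}}\begin{pmatrix}1&\zeta\\\bar\zeta&1\end{pmatrix}. \tag{2}$$
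Here $\zeta$ is the fixed point of $M$ in the disk. Both $\zeta$ and $\Phi$ are continuous on $X$. We call such a medium a *thin cell*.

The first lemma uses Neishtadt's iteration [12].

**Lemma 2.** *Let $K(\sigma)$ be a matrix function that is continuous on $X\times\mathbb C$ and entire in $\sigma$. For $\sigma\in[0,1]$ assume that $K(\sigma)\in SU(1,1)$ and $|\operatorname{tr}K(\sigma)|<2$, and let $\zeta(\sigma)$ be the fixed point in the disk. For $0<\eta<1/2$ there is a product of at most $C\log^2(1/\eta)$ factors $K(\sigma_j)$, with $\sigma_j\in[0,1]$ independent of the channel, that maps $\zeta(0)$ to within hyperbolic distance $\eta$ of $\zeta(1)$.*

*Proof.* The multiplier of $K(\sigma)$ at $\zeta(\sigma)$ is not $1$. By the Implicit Function Theorem and compactness, the equation $K(\sigma)\cdot z=z+w$ has a holomorphic solution $z=g(\sigma,w)$ with $g(\sigma,0)=\zeta(\sigma)$. It is defined, with bounded derivatives, for $\sigma$ in a fixed complex neighborhood of $[0,1]$ and for small $w$.

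The function $\sigma(t)=(1+e^{-t})^{-1}$ maps a strip $|\operatorname{Im}t|<2s_0$ into that neighborhood. Let $\|f\|_s=\sup_{|\operatorname{Im}t|<s}e^{|\operatorname{Re}t|}|f(t)|$. For small $h>0$ define $w_0=0$ and
$$z_m(t)=g(\sigma(t),w_m(t)),\qquad w_{m+1}(t)=z_m(t+h)-z_m(t).$$
Then $\|w_1\|_{2s_0}\le Ch$. For a large fixed $\Lambda$, Cauchy's estimate gives
$$\|w_{m+1}-w_m\|_{s-\Lambda h}\le (C/\Lambda)\|w_m-w_{m-1}\|_s\le\tfrac12\|w_m-w_{m-1}\|_s .$$
The iteration can therefore be continued up to $m=\lfloor s_0/(\Lambda h)\rfloor$, with $\|w_m\|_{s_0}\le 2Ch$ and $\|w_{m+1}-w_m\|_{s_0}\le Ch2^{-m}$. For real $t$ this means
$$|K(\sigma(t))\cdot z_m(t)-z_m(t+h)|\le Ch2^{-m}e^{-|t|},$$
and all these points lie in a fixed compact subset of the disk.

The matrices act by isometries, so the errors at the points $t=jh\in[-\tau,\tau]$ add up to at most $C2^{-m}$. At the two ends, $z_m$ is within $Ce^{-\tau}$ of $\zeta(0)$ and $\zeta(1)$, respectively. Take $1/h$ and $\tau$ to be large multiples of $\log(1/\eta)$. □

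Given a thin cell $u$, apply Lemma 2 to the cells $\sigma u$ and to the cells $(1-\sigma)u$. We obtain two *tapers* of thickness $O(\log^2(1/\eta))$ whose transfer matrices $U_\pm$ satisfy
$$G^{-1}U_-=D(\chi_-)+O(\eta),\qquad U_+G=D(\chi_+)+O(\eta). \tag{3}$$
The real functions $\chi_\pm$ can be chosen continuous. Indeed, shrinking the thicknesses and $\zeta$ to zero deforms both products to the identity, so their upper left entries have continuous arguments.

Let $\mathfrak g_0$ be the space of continuous functions $X\to\mathfrak{su}(1,1)$ that vanish where $r=0$.

**Lemma 3.** *Under the assumption of Theorem 1, the closed real span of the iterated brackets of $A$ and $B$ contains $\mathfrak g_0$.*

*Proof.* The matrix $E=[A,B]$ has zero diagonal, and both other entries equal $4k_1k_2r/(1-r^2)$. For traceless $2\times2$ matrices,
$$[V,[W,Z]]=2\operatorname{tr}(VW)Z-2\operatorname{tr}(VZ)W.$$
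Since $\operatorname{tr}(AE)=\operatorname{tr}(BE)=0$, we get $[V,[W,E]]=2\operatorname{tr}(VW)E$ for $V,W\in\{A,B\}$. Hence the span contains $fE$, $f[A,E]$ and $f[B,E]$ for every real polynomial $f$ in
$$\operatorname{tr}A^2=-2k_1^2,\qquad\operatorname{tr}B^2=-2k_2^2,\qquad\operatorname{tr}AB=-2k_1k_2\frac{1+r^2}{1-r^2}.$$
These functions separate points, so by the Stone–Weierstrass Theorem the closure contains the same elements for every real $f\in C(X)$.

Where $r\ne0$, the off-diagonal entries of $E$ are real and nonzero, those of $[A,E]$ are imaginary and nonzero, and only $[B,E]$ has a nonzero diagonal. So the three matrices form a basis of $\mathfrak{su}(1,1)$ there. This gives all functions that vanish near $\{r=0\}$, and they are dense in $\mathfrak g_0$. □

**Lemma 4.** *Under the assumption of Theorem 1, there is a thin cell consisting of countably many layers with the following property. The derivatives $M^{-1}\partial_vM$, where $v$ runs through all variations of finitely many layer thicknesses, form a space whose closure contains $\mathfrak g_0$.*

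*Proof.* Fix $n$. Regard $A$ and $B$ as free symbols and discard all words of length greater than $n$. Let $\mathfrak n$ be the finite-dimensional Lie algebra that they generate.

For a finite sequence of layers with thickness vector $d$, let $\mathcal V(d)\subset\mathfrak n$ be the span of the elements $M(d)^{-1}\partial_jM(d)$. Choose the sequence so that $\dim\mathcal V(d)$ is maximal. Appending further layers then does not enlarge the span. Therefore $M(d)\mathcal V(d)M(d)^{-1}$ contains
$$e^{-t_1\operatorname{ad}W_1}\cdots e^{-t_{l-1}\operatorname{ad}W_{l-1}}W_l\qquad\text{for all }t_i>0,\ W_i\in\{A,B\}.$$
This is a polynomial in the $t_i$, and the coefficient of $t_1\cdots t_{l-1}$ is $\pm[W_1,[\dots,W_l]]$. It follows that $\mathcal V(d)=\mathfrak n$.

Now substitute the matrices $\delta A$ and $\delta B$ for the symbols. For each bracket $W$ of length $l\le n$, the stack with thicknesses $\delta d$ has a derivative $\delta^lW+O(\delta^{n+1})$. Choose $\delta=\delta_n$ so small that this stack has thickness at most $2^{-n}\ell_0$ and that, after division by $\delta^l$, each of these finitely many errors is at most $1/n$. Call its transfer matrix $M_n$.

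Let the cell have transfer matrix $M=M_1M_2M_3\cdots$, so that the pieces accumulate at its front face. A variation of the $n$-th piece gives
$$M^{-1}\partial_vM=Q_n^{-1}(M_n^{-1}\partial_vM_n)Q_n,\qquad Q_n=M_{n+1}M_{n+2}\cdots .$$
Since $Q_n\to I$, every bracket is a limit of such derivatives. Lemma 3 finishes the proof. □

Fix this cell, and let $\Phi$ and $G$ be as in (2). Conjugation by $G$ preserves $\mathfrak g_0$. Thus every element of $\mathfrak g_0$ can be approximated by a function $Z$ for which there are cells with
$$K_Z(t):=G^{-1}M(d+tv)G=D(\Phi)\exp\big(tZ+t^2H+O(t^3)\big) \tag{4}$$
for small real $t$. Here $Z$ and $H$ are continuous with values in $\mathfrak{su}(1,1)$.

The next lemma is a discrete form of the Landau–Zener transition [20]. For $p\in\mathbb C$ let $V(p)\in SU(1,1)$ have the entries
$$a=e^{\pi|p|^2/2},\qquad b=\frac p{|p|}\sqrt{a^2-1},$$
with $V(0)=I$. This matrix depends smoothly on $p$.

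**Lemma 5.** *Let $K_Z$ be as in (4), let $p=Z_{12}$, and let $\eta>0$. There are a finite product $\Pi$ of matrices $K_Z(t_j)$, with arbitrarily small $t_j$, and real $\chi,\chi'\in C(X)$ such that*
$$\|\Pi-D(\chi')V(p)D(\chi)\|\le\eta .$$

*Proof.* Fix $0<\xi_-<\min\Phi$. For small $h>0$ put $\xi_j=h^2j$ and $t_j=2h\cos(h^2j^2)$, where $j$ runs through the integers with $\xi_j\in[\xi_-,\pi/4]$. Write
$$e_{m,l}(j)=\exp i(mh^2j^2+2l\Phi j).$$
Let $Z_{-1},Z_0,Z_1$ be the strictly upper, diagonal and strictly lower parts of $Z$, and split $H$ in the same way. Up to a factor $D(\text{integer}\cdot\Phi)$ on each side, $\Pi$ is the ordered product of the matrices $e^{F_j}$, where
$$F_j=F_j'+F_j''+O(h^3),\qquad F_j'=h\sum_{m=\pm1,\ |l|\le1}Z_l\,e_{m,l}(j),\qquad F_j''=t_j^2\sum_{|l|\le1}H_l\,e_{0,l}(j).$$
Let $\Delta_j=|\xi_j-\Phi|$ and let $\Lambda$ be large. We treat the indices with $\Delta_j\ge\Lambda h$ and those with $\Delta_j<\Lambda h$ separately.

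*Step 1: Away from resonance.* On each of the two ranges where $\Delta_j\ge\Lambda h$, set
$$W_j=h\sum_{m=\pm1,\ |l|\le1}\frac{Z_l\,e_{m,l}(j)}{e^{2i(m\xi_j+l\Phi)}-1}. \tag{5}$$
Then $W_j=O(h/\Delta_j)$ and $W_{j+1}-W_j=F_j'+O(h^3/\Delta_j^2)$. Expanding the exponentials gives
$$e^{-W_{j+1}}e^{F_j}e^{W_j}=I+\Theta_j+O(h^3/\Delta_j^2),\qquad\Theta_j=F_j''+\tfrac12[F_j',W_j].$$

We can write $\Theta_j=h^2\sum\Theta_{m,l}(\xi_j)e_{m,l}(j)$ with $m\in\{0,\pm2\}$ and $|l|\le1$. The coefficients are $O(|\xi-\Phi|^{-1})$, and their derivatives are $O(|\xi-\Phi|^{-2})$. The term with $(m,l)=(0,0)$ is diagonal. Pairing $(m,l)$ with $(-m,-l)$ in (5) shows that it equals $\operatorname{diag}(i\nu_j,-i\nu_j)$ with real $\nu_j=O(h^2/\Delta_j)$.

For all other $(m,l)$, the sums of $e_{m,l}(j)$ over subintervals of our range are $O(1/h)$. For $m=0$ they are geometric sums. For $m=\pm2$ this is van der Corput's second derivative test [6, Theorem 2.2], since there are $O(h^{-2})$ terms and the phase has second derivative $\pm4h^2$. We sum these terms by parts, starting at the end of the range that is far from resonance. This yields matrices $\Xi_j=O(h/\Delta_j)$ with
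$$\Xi_{j+1}-\Xi_j=\Theta_j-\operatorname{diag}(i\nu_j,-i\nu_j).$$
Consequently,
$$(I+\Xi_{j+1})^{-1}e^{-W_{j+1}}e^{F_j}e^{W_j}(I+\Xi_j)=D(\nu_j)+O(h^3/\Delta_j^2).$$
The matrices $D(\nu_j)$ are unitary, $\sum h^3/\Delta_j^2=O(1/\Lambda)$, and the conjugating factors are $I+O(1/\Lambda)$. So the product over each range is $D(\sum\nu_j)+O(1/\Lambda)$.

The range depends on the channel. To make $\sum\nu_j$ continuous on $X$, multiply $\nu_j$ by a continuous cutoff that rises from $0$ to $1$ as $\Delta_j/h$ goes from $\Lambda$ to $\Lambda+1$. This changes the sum by $O(1/\Lambda)$.

*Step 2: Near resonance.* For the $O(\Lambda/h)$ remaining indices, use (5) without the two terms $l=-m$. Now $W_j=O(h)$. With $s_j=(\xi_j-\Phi)/h$ we have $e_{1,-1}(j)=e^{i(s_j^2-\Phi^2/h^2)}$. After a further conjugation by $D(\Phi^2/2h^2)$, the factors become
$$I+h\begin{pmatrix}0&pe^{is_j^2}\\\bar pe^{-is_j^2}&0\end{pmatrix}+O(h^2).$$
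This is Euler's method with step $h$. For fixed $\Lambda$ and $h\to0$, the product converges uniformly to the propagator $U_\Lambda(p)$, from $-\Lambda$ to $\Lambda$, of
$$w_1'=pe^{is^2}w_2,\qquad w_2'=\bar pe^{-is^2}w_1 .$$

*Step 3: The limit $\Lambda\to\infty$.* The first row of $U_\Lambda(p)\in SU(1,1)$ has the form $(\alpha,p\beta)$, where $\alpha$ and $\beta$ are continuous functions of $|p|$. The equation $w_1''-2isw_1'-|p|^2w_1=0$ is solved by
$$w_1=e^{z^2/4}D_\nu(z),\qquad z=\sqrt2\,e^{-3\pi i/4}s,\qquad\nu=i|p|^2/2,$$
where $D_\nu$ is the parabolic cylinder function. On the rays $\arg z=\pi/4$ and $\arg z=-3\pi/4$ we have $w_1=z^\nu+O(1/|z|)$, uniformly for bounded $p$ [5, §12.9]. Moreover, $dw_1/dz=\nu e^{z^2/4}D_{\nu-1}(z)$ shows that $w_2=O(1/|s|)$ as $s\to-\infty$.

Thus $|w_1|$ tends to $e^{-\pi|p|^2/8}$ at $-\infty$ and to $e^{3\pi|p|^2/8}$ at $+\infty$. Since $|p\beta|\le|\alpha|$, it follows that $|\alpha|\to e^{\pi|p|^2/2}$ uniformly. For large $\Lambda$, choose continuous arguments of $\alpha$ for $|p|\ge0$ and of $\beta$ for $|p|\ge\eta$, and extend the latter by a constant. Then $U_\Lambda(p)$ is within $O(\eta)$ of $V(p)$ multiplied on each side by a matrix $D(\cdot)$ with continuous phase.

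Choosing first $\Lambda$ large and then $h$ small proves the lemma, after a rescaling of $\eta$. □

*Proof of Theorem 1.* We may assume that $\max|\phi|<1$. Put
$$p_0=-\frac{\bar\phi}{|\phi|}\Big(-\frac1\pi\log(1-|\phi|^2)\Big)^{1/2},$$
with $p_0=0$ where $\phi=0$. This function is continuous and vanishes where $r=0$. The matrix $V(p_0)$ has $R=\phi$ and $T=\sqrt{1-|\phi|^2}$.

Let $\eta>0$. Choose $Z$ as in (4) with $|Z_{12}-p_0|\le\eta$, take $\Pi$ from Lemma 5, and take tapers as in (3). Put $\chi_1=\chi+\chi_-$ and $\chi_2=\chi'+\chi_+$.

Pick $\epsilon_1\in(0,\epsilon]$ such that $|\phi|\le\epsilon/4$ where $|r|\le\epsilon_1$. Choose real $\varphi_1,\varphi_2\in C(X)$ that vanish where $r=0$ and satisfy
$$\varphi_1=-\chi_1,\qquad\varphi_2=\psi-\chi_2\qquad\text{where }|r|\ge\epsilon_1 .$$
For $j=1,2$ take $Z^{j}$ as in (4) within $\eta$ of $\operatorname{diag}(i\varphi_j,-i\varphi_j)$. For all large $N$ we have $K_{Z^j}(1/N)=D(\Phi+\varphi_j/N)+O(\eta/N)$, and hence
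$$K_{Z^j}(1/N)^N=D(N\Phi+\varphi_j)+O(\eta).$$

Between consecutive cells the factors $G^{-1}$ and $G$ cancel. Therefore
$$U_+G\,K_{Z^2}(1/N)^N\,\Pi\,K_{Z^1}(1/N)^N\,G^{-1}U_-$$
is the transfer matrix of a graded medium. It equals
$$D(N\Phi+\varphi_2+\chi_2)\,V(p_0)\,D(N\Phi+\varphi_1+\chi_1)+O(\eta),$$
with a constant that depends only on $X$ and $\phi$. Passing from $M$ to $D(\alpha_2)MD(\alpha_1)$ multiplies $R$ by $e^{2i\alpha_1}$ and $T$ by $e^{i(\alpha_1+\alpha_2)}$. For small $\eta$ this gives both estimates where $|r|\ge\epsilon_1$. Elsewhere the estimate for $R$ follows from $|\phi|\le\epsilon/4$. Finally, replace the graded medium by a stack. □

From now on, $n_1$ and $n_2$ do not depend on $\omega$.

**Corollary 6.** *Let $\varrho_s,\varrho_p:[\omega_1,\omega_2]\times[0,\theta_0]\to[0,1]$ be continuous, where $\omega_1>0$ and $\theta_0<\pi/2$. The pair $(\varrho_s,\varrho_p)$ is a uniform limit of pairs $(|R_s|,|R_p|)$ of stacks if and only if $\varrho_s=\varrho_p$ at $\theta=0$ and $\varrho_p=0$ at Brewster's angle, if that angle is in the range.*

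*Proof.* Every stack satisfies the two conditions. For the converse, the quotient $q=k_2/k_1$ is strictly increasing in $\theta$, so $(k_1,k_2)$ determines $(\omega,\theta)$. The quotient $Y_2/Y_1$ is $q$ for s and $(n_2/n_1)^2/q$ for p. For $\theta>0$ we have $q>n_2/n_1$, and hence $|r_p|<|r_s|$. For $\theta=0$ the two channels coincide. So the set $X$ of all these channels satisfies the assumption of Theorem 1, and the pair defines an admissible $\phi\in C(X)$. □

In particular, two ordinary dielectrics can approximate a color filter that depends on neither angle nor polarization, on any angular range below Brewster's angle. They can also approximate an angular filter that depends on neither frequency nor polarization.

For incidence from air, the antireflection problem turns out to be the hardest one.

**Corollary 7.** *Replace the medium in front of the stack by a lossless medium of index $n_0\le n_1$, keeping material 1 behind it. Fix a range of waves as in Corollary 6, and let $\rho$ be the infimum of $\|R\|_\infty$ over all stacks, on this range and for both polarizations. Then*
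$$\sup_{\varrho}\ \inf_{\text{stacks}}\big\||R|-\varrho\big\|_\infty=\rho,$$
*where $\varrho$ runs through the pairs that satisfy the conditions of Corollary 6.*

*Proof.* The choice $\varrho=0$ shows that the left side is at least $\rho$. Now place a coating with reflection coefficient $R_0$ in front of an index-matched stack with reflection coefficient $R_1$. The combined coefficient $R$ is the image of $R_1$ under a disk automorphism that sends $0$ to $R_0$. Hence
$$\big|\operatorname{artanh}|R|-\operatorname{artanh}|R_1|\big|\le\operatorname{artanh}|R_0|,$$
which implies $\big||R|-|R_1|\big|\le|R_0|$. Apply Corollary 6 to $R_1$. □

## 3 Thickness: The Lower Bound

In this section and the next we fix one polarization and use the coordinates $\lambda=(k_1^2,k_2^2)$. They are an invertible linear function of $(\omega^2,\omega^2\sin^2\theta)$. Let $P$ and $S$ be disjoint compact sets of such points, the pass region and the stop region. We denote by $L(\epsilon)$ the infimum of the thicknesses of all stacks with
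$$\int_P|R|^2\,d\lambda+\int_S|T|^2\,d\lambda\le\epsilon. \tag{6}$$
With inequalities understood componentwise, the *hull* of $P$ is
$$\widehat P=\{\lambda:\ x\le\lambda\le y\text{ for some }x,y\in P\}.$$

**Theorem 8.** *Assume that $P$ is convex with nonempty interior and that $S\cap\widehat P$ has positive area. Then there are $c,\gamma>0$ such that $L(\epsilon)\ge c\,\epsilon^{-\gamma}$ for all small $\epsilon$.*

The geometry is that of Borchers' timelike tube theorem in quantum field theory [3]; see also [19]. The proof below is a quantitative version of that idea, applied to $\log|1/T|$.

*Proof.* The set $\widehat P$ is convex, so its boundary has zero area. Its interior is covered by countably many open rectangles $\{x<\lambda<y\}$ with $x,y$ in the interior of $P$. Fix one that contains a compact set $S'\subset S$ of positive area. Consider a stack of thickness $L$ that satisfies (6). All constants below are independent of the stack.

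*Step 1: Analytic continuation.* Let $\mu_j=1$ for s-polarization and $\mu_j=n_j^2$ for p-polarization. In material $j$, the electric field (for s) or the magnetic field (for p) satisfies
$$w'=\mu_jv,\qquad v'=-\lambda_jw/\mu_j,$$
and $w$ and $v$ are continuous across the interfaces. Let $\lambda_j$ vary in the closed upper half-disk $\Omega_j$ with diameter $[x_j,y_j]$. Take the solution with $w(L)=1$ and $v(L)=ik_1/\mu_1$, where $k_1=\sqrt{\lambda_1}$.

Since $(\operatorname{Im}\bar wv)'=-|w|^2\operatorname{Im}\lambda_j/\mu_j\le0$, we have $\operatorname{Im}(v/w)>0$ on $[0,L]$. Also $\operatorname{Re}k_1\ge c$. Hence the forward amplitude
$$w_+=\frac{\mu_1w}{2ik_1}\Big(\frac{ik_1}{\mu_1}+\frac vw\Big)$$
satisfies $|w_+|\ge c(|w|+|v|)$, and so $|w_+'/w_+|\le C$. Since $w_+(L)=1$ and $w_+(0)=1/T$, the function
$$F=-\int_0^L w_+'/w_+$$
is a branch of $\log(1/T)$. It is continuous on $\Omega_1\times\Omega_2$, holomorphic inside, and bounded by $CL$.

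For real $\lambda$ put $g=\operatorname{Re}F=-\frac12\log(1-|R|^2)$. Then $\frac12|R|^2\le g\le C(1+L)|R|^2$, and (6) gives
$$\int_Pg\le C(1+L)\epsilon,\qquad\int_{S'}g\ge\tfrac12(|S'|-\epsilon). \tag{7}$$

*Step 2: Averages along increasing curves.* The map $\lambda_j(z)=(x_j+y_je^z)/(1+e^z)$ sends the strip $0\le\operatorname{Im}z\le\pi/2$ into $\Omega_j$. The map $(t,\sigma)\mapsto(\lambda_1(t+\sigma),\lambda_2(t-\sigma))$ is a diffeomorphism of $\mathbb R^2$ onto the open rectangle. For real $\sigma$ let
$$\Gamma_0(\sigma)=\int_{\mathbb R}F\big(\lambda_1(t+\sigma),\lambda_2(t-\sigma)\big)e^{-t^2}\,dt .$$
Moving the contour to $\operatorname{Im}t=\pi/4$ extends $\Gamma_0$ holomorphically to $|\operatorname{Im}\sigma|<\pi/4$, with the bound $CL$. The same then holds for $\Gamma(\sigma)=\frac12\big(\Gamma_0(\sigma)+\overline{\Gamma_0(\bar\sigma)}\big)$. For real $\sigma$, the value $\Gamma(\sigma)\ge0$ is the corresponding integral of $g$.

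The curve with $\sigma=0$ is the segment from $x$ to $y$, which lies in the interior of $P$. So the curves with $|\sigma|\le\sigma_0$ lie in $P$ for some $\sigma_0>0$. On them the Jacobian is at least $ce^{-2|t|}$, and therefore at least $c'e^{-t^2}$. By (7),
$$\int_{-\sigma_0}^{\sigma_0}\Gamma\le C(1+L)\epsilon .$$
Since $|\Gamma'|\le CL$ on $\mathbb R$, it follows that $\Gamma\le C(1+L)\epsilon^{1/2}$ on $[-\sigma_0,\sigma_0]$.

The two-constants theorem, applied in the strip with this segment removed, gives $\Gamma\le C(1+L)\epsilon^\gamma$ on any fixed compact real interval, for some $\gamma>0$. Since $g\ge0$ and $S'$ is compact in the rectangle, we obtain $\int_{S'}g\le C(1+L)\epsilon^\gamma$. Comparison with (7) proves the theorem. □

**Remark 9.** On a set of channels that is open in $\lambda$, the phase $2N\Phi$ in Theorem 1 cannot be replaced by a large pure delay $\omega\tau$. By Step 1, $\pm R=w(0)/w_+(0)-1$ is holomorphic and bounded on products of half-disks, uniformly in the stack. Fix $\lambda_2$ and let $\lambda_1$ vary in a small upper half-disk. Then $\omega=((\lambda_2-\lambda_1)/(n_2^2-n_1^2))^{1/2}$ has negative imaginary part. Cauchy's Theorem shows that the integral of $Re^{-i\omega\tau}$ over the diameter tends to zero as $\tau\to\infty$, uniformly in the stack. So $R$ cannot be close to $e^{i\omega\tau}$.

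## 4 Thickness: The Upper Bounds

The next theorem shows that Theorem 8 is sharp up to a factor $\log\log(1/\epsilon)$ in the exponent. Within an octave, it also shows that $\widehat P$ is the right set.

**Theorem 10.** *Assume that $r\ne0$ on $S$. Then the following hold for small $\epsilon$.*

(a) $L(\epsilon)\le\epsilon^{-C\log\log(1/\epsilon)}$.

(b) *Assume in addition that $P$ is convex, that $S\cap\widehat P=\emptyset$, and that $\max k_j<2\min k_j$ on $P\cup S$ for $j=1,2$. Then $L(\epsilon)\le C\log^2(1/\epsilon)$.*

We take $X=P\cup S$. For our fixed polarization, (1) becomes
$$\kappa_u^2=\big((1-u)\mu_1+u\mu_2\big)\Big(\frac{(1-u)\lambda_1}{\mu_1}+\frac{u\lambda_2}{\mu_2}\Big). \tag{8}$$
In both parts we block a neighborhood of one point of $S$ at a time. The pieces are combined by the classical phase average for a pile of plates; see [2].

**Lemma 11.** *Let $N$ stacks be given, let $b_i$ be the upper right entries of their transfer matrices, and put $\Sigma=\sum|b_i|^2$. For $0<\eta<1/2$ they can be joined by spacers of material 1, each of thickness at most $C\log(N/\eta)$, so that*
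$$\int_P|R|^2+\int_S|T|^2\le\int_P(e^{2\Sigma}-1)+\int_S\frac1{1+\Sigma}+\eta .$$

*Proof.* The product $M_2D(\varphi)M_1$ has $a=a_2a_1e^{i\varphi}+b_2\bar b_1e^{-i\varphi}$. If $\varphi$ is uniformly distributed, then
$$\mathbb E(1+2|b|^2)=(1+2|b_1|^2)(1+2|b_2|^2),\qquad\mathbb E|T|^2=\frac1{1+|b_1|^2+|b_2|^2}=\frac{|T_1|^2}{1+|b_2|^2|T_1|^2}.$$
The last expression is increasing and concave in $|T_1|^2$. For independent uniform phases, induction and Jensen's inequality therefore give $\mathbb E|R|^2\le\mathbb E|b|^2\le e^{2\Sigma}-1$ and $\mathbb E|T|^2\le1/(1+\Sigma)$.

Let each spacer thickness $d$ be the sum of $q\ge2$ independent uniform variables on $[0,4/\min k_1]$. For every channel and every $m\neq0$, the $m$-th Fourier coefficient of the law of $k_1d$ modulo $2\pi$ is at most $(2|m|)^{-q}$ in modulus. The joint law of the phases is thus within $CN2^{-q}$ of the uniform law in total variation. Since $|R|,|T|\le1$, the asserted inequality holds in expectation for $q=\lceil C\log(N/\eta)\rceil$. Hence it holds for some choice of spacers. □

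*Proof of Theorem 10(a).* Fix $\lambda^*\in S$. Consider the thin cell that has $u=1/2$ on a length $2\ell$, followed by $u=0$ on a length $\ell$. Let $\Phi$ and $G$ belong to this cell, and write $\kappa=\kappa_{1/2}$. By (2), $\Phi/(3\ell)\to\kappa_{1/3}$ as $\ell\to0$. By (8), the pair $(\kappa_{1/2},\kappa_{1/3})$ determines $\lambda$. We can therefore fix $\ell$ so small that $2\kappa\ell\le\pi/3$ and that $(\kappa,\Phi)$ does not take its value at $\lambda^*$ anywhere on $P$.

Let
$$Q_1(y)=1-c_0\big(y-\kappa(\lambda^*)^2\big)^2,\qquad Q_2(y)=1-\tfrac14\big(y-\cos2\Phi(\lambda^*)\big)^2,$$
where $c_0>0$ is so small that $Q_1(\kappa^2)\ge0$ on $X$. Put $f=Q_1(\kappa^2)Q_2(\cos2\Phi)$. There are $\vartheta\in(0,1)$ and a neighborhood $U$ of $\lambda^*$ in $S$ such that
$$0\le f\le\vartheta^2\ \text{ on }P,\qquad f\ge\vartheta\ \text{ on }U .$$

Let $n$ be large. Parametrize the first part of the cell by $x\in[-\ell,\ell]$, and let $w_0$ be the probability density proportional to $(\ell^2-x^2)^{4n+1}$. Set
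$$w=Q_1(-\partial_x^2/4)^nw_0,\qquad v=w'.$$
Then $v$ is odd, and $|v|\le n^{Cn}$ by Markov's inequality for polynomials.

We have $[A_{1/2},B-A]=E$ and $(\operatorname{ad}A_{1/2})^2E=-4\kappa^2E$. So the part of $e^{-x\operatorname{ad}A_{1/2}}(B-A)$ that is odd in $x$ equals $-E\sin(2\kappa x)/(2\kappa)$. Integration by parts now shows that the variation $u=\frac12+tv$ has, at $t=0$,
$$G^{-1}(M^{-1}\partial_tM)G=Q_1(\kappa^2)^n\,\beta\,E',\qquad\beta=\int_{-\ell}^{\ell}w_0\cos(2\kappa x)\,dx\in[\tfrac12,1].$$
Here $E'=G^{-1}e^{-\ell A_{1/2}}Ee^{\ell A_{1/2}}G$ does not depend on $n$. Since $\det E'=\det E$, we have $|E'_{12}|\ge|E_{12}|$, which is bounded below on $S$.

Define real numbers $t_j$ for $|j|\le2n$ by $\sum t_je^{-2ij\varphi}=Q_2(\cos2\varphi)^n$. They satisfy $|t_j|\le1$. Concatenate $4n+1$ cells with the profiles $\frac12+\tau t_jv$. After conjugation by $G$, the upper right entry of the product has modulus
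$$\tau f^n\beta\,|E'_{12}|+O(\tau^2n^{Cn}).$$
Choose $\tau=n^{-C'n}$, with $C'$ so large that the profiles take values in $[0,1]$ and the error is at most $\tau\vartheta^{2n}$. Add tapers (3) with $\eta=\tau^2$, and pass to a stack. Its thickness is $O(n^2\log^2n)$, and
$$|b|\le C\tau\vartheta^{2n}\ \text{ on }P,\qquad|b|\ge c\tau\vartheta^n\ \text{ on }U .$$
A collection of $\lceil\tau^{-2}\vartheta^{-3n}\rceil$ copies has $\Sigma\le C\vartheta^n$ on $P$ and $\Sigma\ge c\vartheta^{-n}$ on $U$.

Cover $S$ by finitely many sets $U$ and apply Lemma 11 to all the copies, with $n=\lceil C\log(1/\epsilon)\rceil$ and $\eta=\epsilon/2$. This gives (6) with total thickness at most $n^{Cn}$. □

*Proof of Theorem 10(b).* Fix $\lambda^*\in S$. It lies outside one of the closed convex sets $P\pm[0,\infty)^2$. So it is strictly separated from $P$ by a linear functional with nonnegative coefficients. Since $P$ is compact, we can make the coefficients positive. By (8) there is then $u\in(0,1)$ with $\kappa_u\ne\kappa_u(\lambda^*)$ on $P$. The octave condition gives $\kappa_u<2\kappa_u(\lambda^*)$ on $P$.

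Consider the thin cell $M_0=e^{u\ell B}e^{(1-u)\ell A}$. For a large integer $n$, choose $\ell$ such that $n\Phi(\lambda^*)=\pi$. As $n\to\infty$, (2) shows that $n\Phi\to\pi\kappa_u/\kappa_u(\lambda^*)$ uniformly. So for a fixed large $n$ we have
$$M_0^n=-I\ \text{ at }\lambda^*,\qquad|\operatorname{tr}M_0^n|<2\ \text{ on }P .$$

The logarithmic derivatives of $M_0^n$ with respect to its first three thicknesses are simultaneously conjugate to $A$, $B$ and $A+u\ell E+O(\ell^2)$. At $\lambda^*$ they are independent for small $\ell$, because $r\ne0$. Hence an arbitrarily small change of these thicknesses yields a matrix $M_1$ with $|\operatorname{tr}M_1|>2$ at $\lambda^*$. Its spectral radius is at least $1+c$ on a neighborhood $U$ of $\lambda^*$. If the change is small enough, the whole linear path of thicknesses from $M_0^n$ to $M_1$ keeps $|\operatorname{tr}|<2$ on $P$.

Apply Lemma 2 on $P$ with $\eta=\epsilon$, first to pass from material 1 to $M_0$, and then to pass from $M_0^n$ to $M_1$. Note that $M_0$ and $M_0^n$ have the same fixed point. Insert $N$ copies of $M_1$, and return to material 1 in the same way. On $P$ the resulting medium moves the origin by at most $4\epsilon$, so $|b|\le C\epsilon$ for every $N$.

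The tapers and their inverses have norms at most $\exp(C\log^2(1/\epsilon))$ on $X$, whereas $\|M_1^N\|\ge(1+c)^N$ on $U$. Taking $N=\lceil C'\log^2(1/\epsilon)\rceil$ gives $|b|\ge1/\epsilon$ on $U$. Cover $S$ by finitely many sets $U$, pass to stacks, and apply Lemma 11 with $\eta=\epsilon/2$. □

**Example 12.** Let $0<\omega_0<\omega_1'<\omega_1<\omega_2$ and $\theta_0>0$. Suppose that an edge filter is to block $[\omega_0,\omega_1']$ and to pass $[\omega_1,\omega_2]$, for all $\theta\in[0,\theta_0]$. Assume that $\omega_2<2\omega_0\cos\theta_0$ and, for p-polarization, that $\theta_0$ is below Brewster's angle.

The set $P$ is a trapezoid. Its hull is the rectangle whose lower corner corresponds to $(\omega_1,\theta_0)$ and whose upper corner corresponds to $(\omega_2,0)$. Put
$$\omega_*=\omega_1\sqrt{1-(n_1/n_2)^2\sin^2\theta_0}.$$
If $\omega_1'<\omega_*$, then $S$ misses $\widehat P$. If $\omega_1'>\omega_*$, then $S\cap\widehat P$ has interior points. Therefore
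$$L(\epsilon)\le C\log^2(1/\epsilon)\quad\text{if }\omega_1'<\omega_*,$$
$$c\,\epsilon^{-\gamma}\le L(\epsilon)\le\epsilon^{-C\log\log(1/\epsilon)}\quad\text{if }\omega_1'>\omega_* .$$
The expression for $\omega_*$ is the textbook blue-shift formula [10] with effective index $n_2$. It marks the point at which the cost of the filter jumps from polylogarithmic to at least polynomial.

## 5 Concluding Remarks

For index-matched stacks, Corollary 6 describes the closure of the realizable reflectances completely, and Theorem 1 describes the phases up to a reference phase. We have not characterized the complex coefficients $R$ when the absolute phase is prescribed, as it is in Schneck's problem. Remark 9 shows that over a range of angles a large pure delay cannot serve as the reference. We do not know whether the phase of a homogeneous spacer can.

The constructions use very thin layers, and we have bounded only the total thickness, not the number of layers. They are existence proofs rather than design recipes. Three questions about the thickness remain open:

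- Can the factor $\log\log(1/\epsilon)$ in Theorem 10(a) be removed?
- Is the octave condition in Theorem 10(b) needed?
- What is the cost of prescribing both polarizations at once?
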